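# THE RANK OF A TUNED PRECONDITIONER AND THE COST OF INEXACT INVERSE SUBSPACE ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Upper and lower bounds are given for block-GMRES, started from zero, as the inner solver of inverse subspace iteration with block size $p$, when the preconditioner may be changed by a matrix of rank $r\le p$. The change may depend on the problem and on a bound $\eta$ for the subspace error, but must serve every iterate obeying that bound. Suppose that the preconditioned matrix has its numerical range in a compact convex set which excludes $0$ and has convergence factor $\rho$. It is shown that the smallest residual that can be guaranteed after $k>p-r$ steps is $\eta^{r/p}\rho^k$, up to constants independent of the order of the matrix. For a tolerance proportional to $\eta$, rank $r$ therefore removes exactly the fraction $r/p$ of the worst-case logarithmic growth in the number of inner iterations. For $r<p$, fixed $k>p-r$ and large enough order, the exponent $r/p$ is also the true one for almost every preconditioner. If the correction vectors are instead formed from the iterate by a bounded number of products with the matrix, the preconditioner and its inverse, then in the worst case a rank below $p$ removes none of the growth.

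**Key words.** Inverse subspace iteration, tuned preconditioner, block-GMRES, lower bounds, matrix polynomials.

**AMS subject classifications.** 65F08, 65F10, 65F15

## 1. Introduction

Inverse subspace iteration approximates a $p$-dimensional invariant subspace of $A\in\mathbb C^{n\times n}$ by solving a sequence of block systems

$$AY=X,\qquad X,Y\in\mathbb C^{n\times p}.\tag{1.1}$$

For large $n$ these are solved iteratively, to a tolerance proportional to the current subspace error $\eta$. With a fixed preconditioner $P$, the number of inner iterations is observed to grow like $\log(1/\eta)$. Robbé, Sadkane and Spence [10] replace $P$ by the tuned preconditioner

$$P+(A-P)XX^*,\tag{1.2}$$

a change of rank at most $p$. Under spectral assumptions they prove that the number of block-GMRES steps then stays bounded.

Our first aim is to determine what a change of smaller rank $r$ can achieve. Like the ideal preconditioner of [10, §4.1], the change may use the exact invariant subspace. It may also depend in any way on $A$, $P$ and $\eta$, but it must serve all $X$ with error at most $\eta$. Suppose that the numerical range of $AP^{-1}$ lies in a compact convex set which excludes $0$ and has convergence factor $\rho$. We prove that, for the tolerance $\delta\eta$ with $\delta\le1$ and a zero initial guess, the best such change needs

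$$\frac{(1-r/p)\log(1/\eta)+\log(1/\delta)}{\log(1/\rho)}+O(1)\tag{1.3}$$

steps in the worst case over matrices of all orders. Thus rank $p$ is necessary for a bounded count, and each unit of rank is worth exactly $1/p$ of the growth.

Our second aim is to treat changes that depend on $X$. Suppose that the correction vectors come from $X$ by a bounded number of products with $A$, $P$ and $P^{-1}$, as in (1.2). Then in the worst case rank $p-1$ saves only a bounded number of steps over no tuning. Some restriction of this kind is needed. With unrestricted dependence on $X$, a change of rank one reaches any positive tolerance in $p$ steps, under the same numerical range assumption.

Tuning for a single vector is due to Freitag and Spence (see [5]) and follows work of Simoncini and Eldén [11]. Low-rank updates are surveyed in [2]. For subspace iteration, Xue and Elman [13] use the tuned preconditioner for one step only and then solve a correction equation. Growth can also be avoided by starting from the previous iterate, as Golub and Ye [6] do for a single vector. In block form, both devices give the solver $p$ additional directions. Freitag, Kürschner and Pestana [4] obtain sharper residual estimates for GMRES and block-GMRES in this setting. Kubínová and Soodhalter [8] construct matrices with prescribed block-GMRES convergence, but do not consider whether that convergence survives low-rank changes.

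Section 2 fixes the notation. Section 3 constructs the optimal change of rank $r$ (Theorem 3.3). Section 4.1 shows that its exponent $r/p$ cannot be improved for almost every preconditioner when the order is large enough. Section 4.2 contains the main lower bound (Theorem 4.7) and the proof of (1.3). Section 5 gives an example where the factor $1-r/p$ governs the total cost of a run, with $\delta$ depending on the length of the run.

The main difference from [4, 10, 13] is that the iteration counts derived there are sufficient ones. We prove necessary counts, valid for all changes of a given rank, and match them. We know of no earlier result of either kind for $0<r<p$. Exact arithmetic is assumed throughout.

## 2. Inexact inverse subspace iteration with tuning

The iteration studied in [10] is the following. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm.

ALGORITHM 1. *Choose $\delta>0$ and $X_0$ with $p$ orthonormal columns. For $i=0,1,\dots$*

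1. *Form $L_i=X_i^*AX_i$ and $R_i=AX_i-X_iL_i$.*
2. *Find $Y_i$ with $\|X_i-AY_i\|\le\tau_i=\delta\|R_i\|$.*
3. *Let $X_{i+1}$ be an orthonormal basis of the range of $Y_i$.*

Step 2 is carried out by $k_i$ steps of right preconditioned block-GMRES started from zero.

### 2.1. Notation and preliminaries

The eigenvalues of $A$ satisfy $0<|\lambda_1|\le\dots\le|\lambda_p|<|\lambda_{p+1}|\le\dots\le|\lambda_n|$. The columns of $V$ form an orthonormal basis of the invariant subspace $\mathcal V$ belonging to the first $p$ of them. The matrix $P$ is nonsingular and $B=AP^{-1}$. We write $\mathcal X=\mathcal R(X)$ for the range of $X$, and

$$\mathcal N_\eta=\{X\in\mathbb C^{n\times p}:\ X^*X=I,\ \sin\angle(\mathcal X,\mathcal V)\le\eta\},$$

where the angle is the largest canonical one. Near $\mathcal V$, the norm $\|R_i\|$ lies between constant multiples of $\sin\angle(\mathcal X_i,\mathcal V)$ [10, Props. 2.1 and 2.2]. So the tolerances of interest are proportional to $\eta$.

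Let $\mathcal T_r$ be the set of nonsingular $\widetilde P$ with $\operatorname{rank}(\widetilde P-P)\le r$. The *correction space* $\mathcal C(\widetilde P)=\mathcal R(\widetilde P^{-1}-P^{-1})$ then has dimension at most $r$. Put $\mathcal K_k(B,X)=\mathcal R(X\ \ BX\ \cdots\ B^{k-1}X)$. The block-GMRES residual norm is

$$\operatorname{res}_k(\widetilde P,X)=\min\{\|X-AY\|:\ \mathcal R(Y)\subset\widetilde P^{-1}\mathcal K_k(A\widetilde P^{-1},X)\}.$$

Orthogonal projection attains this minimum and also minimizes the Frobenius norm. Our main object is

$$e_k(r,\eta)=\inf_{\widetilde P\in\mathcal T_r}\ \sup_{X\in\mathcal N_\eta}\operatorname{res}_k(\widetilde P,X).$$

Let $E\subset\mathbb C\setminus\{0\}$ be compact, convex and not a single point. Let $\phi$ map its exterior conformally onto the exterior of the unit disk, with $\phi(\infty)=\infty$, and put $\rho=1/|\phi(0)|<1$. We denote by $\mathcal P(E)$ the class of pairs $(A,P)$, of any order, for which $B$ has its numerical range in $E$.

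Beckermann [1] proved that the Faber polynomials $f_j$ of $E$ satisfy $\|f_j(G)\|\le2$ for every matrix $G$ with numerical range in $E$. Since $f_j(0)/\phi(0)^j\to1$, there are polynomials $q_j$ of degree at most $j$ such that, for all these $G$,

$$q_j(0)=1,\qquad\|q_j(G)\|\le C_E\,\rho^j.\tag{2.1}$$

For a subspace $\mathcal U$, let $\mathcal W_m(\mathcal U)$ be the span of its images under all products of at most $m$ factors from $\{A,P,P^{-1}\}$. When (1.2) is nonsingular, its correction space is $\mathcal R(P^{-1}AX-X)\subset\mathcal W_2(\mathcal X)$.

The following lemma extends the matrix polynomial description of block-GMRES in [12].

LEMMA 2.1. *For $F\in\mathbb C^{n\times r}$ let $U=AF$ and $\mathcal Y_k(X,F)=\mathcal K_k\big(P^{-1}A,(P^{-1}X\ \ F)\big)$. If $\mathcal C(\widetilde P)\subset\mathcal R(F)$, then the $k$th block-GMRES iterate has its columns in $\mathcal Y_k(X,F)$. Every $Y$ with columns in this space satisfies*

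$$X-AY=\sum_{j=0}^kB^jX\Pi_j+\sum_{j=0}^{k-1}B^jU\Phi_j,\qquad\Pi_0=I,\tag{2.2}$$

*for some $\Pi_j\in\mathbb C^{p\times p}$ and $\Phi_j\in\mathbb C^{r\times p}$.*

*Proof.* The first claim follows by induction from $\widetilde P^{-1}y\in P^{-1}y+\mathcal R(F)$. The second follows from $A(P^{-1}A)^j=B^jA$. □

We write $\Pi(z)=\sum\Pi_jz^j$ and $\Phi(z)=\sum\Phi_jz^j$.

## 3. Convergence analysis for a tuning of rank $r$

In this section we tune to a small, carefully chosen rotation of $r$ of the columns of $V$. The result is an ideal preconditioner: forming it requires solves with $A$.

Let $S\in\mathbb C^{n\times r}$ have full rank. Let $Q_S$ be the orthogonal projector onto $\mathcal R(S)^\perp$, and let $B_S$ be the restriction of $Q_SB$ to that space. The numerical range of $B_S$ lies in that of $B$. If $B_S$ is nonsingular, define

$$P_S^{-1}=A^{-1}(I-Q_S)+P^{-1}Q_S.$$

The matrix $\widetilde B=AP_S^{-1}=I-Q_S+BQ_S$ is block triangular with diagonal blocks $I$ and $B_S$. Hence it is nonsingular, and $P_S\in\mathcal T_r$. Moreover,

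$$I-\widetilde B=(I-B)Q_S,\qquad Q_S\widetilde B=B_SQ_S.$$

Let $G_0=I$, let $G_1,\dots,G_g\in\mathbb C^{p\times p}$, and let $q$ be a polynomial with $q(0)=1$ and $\deg q\le k-g-1$. Then $(I-\widetilde B)q(\widetilde B)\sum_l\widetilde B^lXG_l$ is a residual available at step $k$. Therefore

$$\operatorname{res}_k(P_S,X)\le\|I-B\|\,\|q(B_S)\|\,\Big\|\sum_{l=0}^gB_S^lQ_SXG_l\Big\|.\tag{3.1}$$

The idea is easiest to see for $p=2$ and $r=1$. Choose $S$ with $S=v_1+tB_S^{-1}Q_Sv_2$, where $t$ is small. Then $Q_Sv_1=-tB_S^{-1}Q_Sv_2$. So the first column is solved to accuracy $t$, and its remainder points along the solution for the second column. Extracting that direction magnifies the error in $X$ by $1/t$. The residual is of order $t+\eta/t$, and the best choice is $t=\eta^{1/2}$. A similar balance occurs in approximate bilinear algorithms [3].

For general $1\le r<p$, put $s=p-r$. Call a pair of positive integers $(g,h)$ *admissible* if there are $M_1,\dots,M_{g+h-1}\in\mathbb C^{s\times r}$ for which the block Hankel matrix $(M_{i+l})_{0\le i<h,\ 1\le l\le g}$ has full row rank.

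LEMMA 3.1. *The pairs $(s,r)$ and $(\lceil s/r\rceil,1)$ are admissible.*

*Proof.* For the second pair take $(M_1\ \cdots\ M_g)=(I_s\ \ 0)$.

For the first, the Hankel matrix is square. Take $M_j(a,b)=(a+b)^j$ for $1\le a\le s$ and $1\le b\le r$. Let $(x_{lb})$ be a null vector and set $y_{ab}=\sum_{l=1}^s(a+b)^lx_{lb}$. For each $a$ we have $\sum_b(a+b)^iy_{ab}=0$ for $0\le i<r$. This is a nonsingular Vandermonde system, so $y=0$. For each $b$, the equations $y_{ab}=0$ form a Vandermonde system with distinct nonzero nodes, so $x=0$. □

LEMMA 3.2. *Let $(g,h)$ be admissible and let $W=(W'\ \ W'')\in\mathbb C^{n\times p}$ have orthonormal columns, $r$ of them in $W'$. Assume that, for some $\beta\ge2$,*

$$\|B\|\le\beta,\qquad\|B_S^{-1}\|\le\beta\quad\text{whenever }\|S-W'\|\le1/\beta.\tag{3.2}$$

*There are $t_*,C>0$, depending only on $\beta,p,g,h$, with the following property. For each $0<t\le t_*$ there is $S$ with $\|S-W'\|\le1/\beta$ such that*

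$$\operatorname{res}_k(P_S,X)\le C\,\|q(B_S)\|\,\big(t^h+t^{-g}\|X-W\|\big)$$

*for all $X\in\mathbb C^{n\times p}$, all $k\ge g+1$, and all $q$ with $q(0)=1$ and $\deg q\le k-g-1$.*

*Proof.* The map

$$S\mapsto W'+\sum_{j=1}^{g+h-1}t^jB_S^{-j}Q_SW''M_j$$

is continuous on the ball $\|S-W'\|\le1/\beta$. For small enough $t_*\le1$ it maps the ball into itself. By Brouwer's theorem it has a fixed point $S$. Put $Z=B_S/t$ and $Q=Q_S$. Since $QS=0$,

$$QW'=-\sum_jZ^{-j}QW''M_j.\tag{3.3}$$

We now choose $H_0=I,H_1,\dots,H_g\in\mathbb C^{p\times p}$. Let $H_l'$ be the first $r$ rows of $H_l$ and $H_l''$ the remaining ones. Matrices whose indices are out of range are taken to be zero. By (3.3),

$$\sum_{l=0}^gZ^lQWH_l=\sum_{\nu\le g}Z^\nu QW''D_\nu,\qquad D_\nu=H_\nu''-\sum_{l=0}^gM_{l-\nu}H_l'.$$

The conditions $D_{-i}=0$ for $0\le i<h$ read

$$\sum_{l=1}^gM_{i+l}H_l'=H_{-i}''-M_iH_0'.$$

Their right-hand sides are fixed by $H_0=I$, so admissibility gives a solution $H_1',\dots,H_g'$. Next choose $H_1'',\dots,H_g''$ so that $D_1=\dots=D_g=0$. None of these matrices depends on $t$ or $B$.

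Only powers $\nu\le-h$ remain, and $\|Z^{-1}\|\le\beta t$. So the sum has norm at most $Ct^h$. Since $\|Z\|\le\beta/t$, replacing $W$ by $X$ changes it by at most $Ct^{-g}\|X-W\|$. Apply (3.1) with $G_l=t^{-l}H_l$. □

For $(A,P)\in\mathcal P(E)$, condition (3.2) holds with $\beta$ depending only on $E$. Indeed, $\|B\|\le2\max_{z\in E}|z|$ and $\|B_S^{-1}\|\le1/\operatorname{dist}(0,E)$.

THEOREM 3.3. *Let $(A,P)\in\mathcal P(E)$, $0\le r\le p$ and $0<\eta\le1$. There is $\widetilde P\in\mathcal T_r$ such that*

$$\operatorname{res}_k(\widetilde P,X)\le C\,\eta^{r/p}\rho^k\qquad\text{for all }X\in\mathcal N_\eta\text{ and }k>p-r.$$

*The constant $C$ depends only on $E$ and $p$. It also bounds the norms of $A\widetilde P^{-1}$ and its inverse.*

*Proof.* For $r=0$ use (2.1). For $r=p$ use (3.1) with $S=V$, $g=0$ and $q=q_{k-1}$.

Let $0<r<p$. Multiplying $X$ on the right by a unitary matrix does not change the residual norm. So we may assume that $X^*V$ is positive semidefinite, and then

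$$\|X-V\|^2=2\big(1-\cos\angle(\mathcal X,\mathcal V)\big)\le2\eta^2.$$

Apply Lemma 3.2 with $W=V$, $(g,h)=(p-r,r)$, $t=\eta^{1/p}$ and $q=q_{k-g-1}$. Both $t^h$ and $t^{-g}\eta$ equal $\eta^{r/p}$. If $t>t_*$, take $\widetilde P=P$ instead and enlarge $C$. The norm bounds follow from (3.2) and the block triangular form. □

At rank $p$ the construction has a computable version. With $S=AX$, the correction space is $\mathcal R(X-P^{-1}AX)\subset\mathcal W_2(\mathcal X)$, and (3.1) gives on $\mathcal P(E)$

$$\operatorname{res}_k(P_{AX},X)\le C\rho^k\sin\angle(\mathcal X,A\mathcal X).\tag{3.4}$$

The sine is $O(\eta)$ for $X\in\mathcal N_\eta$ [10, Lemma 4.2].

### 3.1. Tuning to one block of right-hand sides

The order of the infimum and the supremum in $e_k$ matters, as the next proposition shows.

PROPOSITION 3.4. *Let $(A,P)\in\mathcal P(E)$, $X^*X=I$ and $1\le r\le p$.*

1) *If $kr\ge p$, then $\inf_{\widetilde P\in\mathcal T_r}\operatorname{res}_k(\widetilde P,X)=0$.*

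2) *If $kr<p$, this infimum is at least $\sigma_{\min}(\Delta^0)$, where $\Delta^0$ is the $k$th residual block for the untuned $P$.*

*Proof.* 1) For $r=p$ take $S=X$. Otherwise apply Lemma 3.2 with $W=X$, $(g,h)=(\lceil p/r\rceil-1,1)$ and $q=1$, and let $t\to0$.

2) Some unit vector $v$ is annihilated by $\Phi_0,\dots,\Phi_{k-1}$ in (2.2). Then $(X-AY)v\in Xv+B\mathcal K_k(B,X)$. The shortest vector in this set is $\Delta^0v$. □

## 4. Lower bounds

Both lower bounds with exponent $r/p$ rest on one observation. A tuning of rank $r$ can help in only $r$ directions, so a residual of size $\tau$ forces $p-r$ singular values of the residual polynomial to be of order $\tau$. The error in $X$ limits the other $r$ to order $\tau/\eta$. But the determinant equals $1$ at the origin, so $\tau^{p-r}(\tau/\eta)^r$ cannot be too small.

### 4.1. Almost every preconditioner

In this subsection $A$, $P$ and $k$ are fixed, and the positive constants $c,C$ may depend on them. No assumption is made on the numerical range.

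LEMMA 4.1. *Let $B$ be nonderogatory and $n\ge4p(k+1)$. There is $c>0$ with the following property. For every subspace $\mathcal Z$ of dimension $2p(k+1)$ there is $\Xi\in\mathbb C^{n\times p}$ with $\|\Xi\|=1$ such that the orthogonal projection of $(\Xi\ \ B\Xi\ \cdots\ B^k\Xi)$ onto $\mathcal Z^\perp$ has smallest singular value at least $c$.*

*Proof.* Let $\mathcal Z'$ be a subspace of dimension $d\le(3p-1)(k+1)$. Consider the pairs $([q],v)$ with $q(B)v\in\mathcal Z'$, where $[q]$ lies in the projective space of polynomials of degree at most $k$. They form an algebraic set. Since $B$ is nonderogatory, $\dim\ker q(B)\le k$, so the fibre over each $[q]$ has dimension at most $d+k$. The set therefore has dimension at most $d+2k<n$.

Hence some $v$ occurs in no pair. This means that $v,Bv,\dots,B^kv$ are independent modulo $\mathcal Z'$. Choosing $p$ columns successively in this way gives a positive smallest singular value for each $\mathcal Z$. Its maximum over $\|\Xi\|=1$ is continuous in $\mathcal Z$, and the Grassmannian is compact. □

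THEOREM 4.2. *Let $0\le r<p$, $k\ge1$, $D=r(k-1)$ and $n\ge4p(k+1)$. Assume that $B$ is nonderogatory and that $(V\ \ BV\ \cdots\ B^{k+D}V)$ has full column rank. Then $e_k(r,\eta)\ge c\,\eta^{r/p}$ for $0<\eta\le1/2$.*

*Proof.* For a polynomial, $\|\cdot\|$ denotes its maximum norm on the unit circle. All degrees below are bounded, so this is equivalent to any norm of the coefficients.

Let $\widetilde P\in\mathcal T_r$, and take $F$ and $U$ as in Lemma 2.1. Choose $\mathcal Z\supset\mathcal K_{k+1}(B,(V\ \ U))$ and $\Xi$ as in Lemma 4.1. The matrix $\widehat X=V+\frac\eta2\Xi$ has singular values in $[3/4,5/4]$. So an orthonormal basis $X$ of its range belongs to $\mathcal N_\eta$.

Changing basis in the block-GMRES residual gives a matrix $\Delta$ of the form (2.2), with $\widehat X$ in place of $X$, such that

$$\varepsilon:=\|\Delta\|\le\tfrac54\operatorname{res}_k(\widetilde P,X).$$

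Projecting $\Delta$ onto $\mathcal Z^\perp$ yields

$$\|\Pi\|\le C\varepsilon/\eta.\tag{4.1}$$

Consequently $\Delta'=\sum B^jV\Pi_j+\sum B^jU\Phi_j$ satisfies $\|\Delta'\|\le C\varepsilon$.

Let $\kappa(z)=\sum_{j=0}^D\kappa_jz^j$ be a vector polynomial with $\Phi\kappa=0$. Then

$$\sum_jB^j\Delta'\kappa_j=\sum_{l=0}^{k+D}B^lV(\Pi\kappa)_l.$$

The rank assumption therefore gives

$$\|\Pi\kappa\|\le C\varepsilon\|\kappa\|.\tag{4.2}$$

These $\kappa$ form a space of dimension at least

$$\nu=p(D+1)-r(D+k)=(p-r-1)(D+1)+1.$$

Take $\nu$ of them, with orthonormal coefficient vectors, as the columns of a $p\times\nu$ polynomial matrix.

Any $p\times\nu$ matrix of degree at most $D$ whose columns are independent over $\mathbb C$ has a nonzero minor of order $p-r$. Otherwise some $p-r-1$ rows would span its row space over $\mathbb C(z)$. Restriction to those rows would then be injective on constant combinations of the columns, giving $\nu\le(p-r-1)(D+1)$.

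Orthonormal $\nu$-tuples form a compact set. So our matrix has a minor $\mu$ of order $p-r$ with $\|\mu\|\ge c$, where $c$ does not depend on $\Phi$. Complete the columns of this minor by $r$ coordinate vectors to a square matrix $M(z)$ with $\det M=\pm\mu$. Hadamard's inequality for $\Pi M$, with (4.1) and (4.2), gives

$$\|\mu\det\Pi\|\le C\varepsilon^{p-r}(\varepsilon/\eta)^r.$$

By compactness, scalar polynomials of bounded degree satisfy $\|fg\|\ge c\|f\|\|g\|$. Also $\|\det\Pi\|\ge|\det\Pi(0)|=1$. Hence $\varepsilon^p\ge c\,\eta^r$. □

COROLLARY 4.3. *Let $0\le r<p$, $k>p-r$ and $n\ge p(r+4)(k+1)$. For every $A$ as in Section 2.1 and almost every $P$, there are $c,C>0$ such that*

$$c\,\eta^{r/p}\le e_k(r,\eta)\le C\eta^{r/p},\qquad0<\eta\le1/2.$$

*Proof.* Let $V'$ consist of the first $r$ columns of $V$. Consider three conditions: $B$ has distinct eigenvalues, the Krylov matrix in Theorem 4.2 has full rank, and $B_{V'}$ is nonsingular. Each fails only on a proper algebraic set of matrices $B$. For the second, note that $n\ge p(k+D+1)$, so a block shift satisfies it. Thus all three hold for almost every $P$.

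The first two give the lower bound. By continuity, the third implies (3.2) for some $\beta$. Lemma 3.2 with $q=1$ then gives the upper bound for $r>0$ and small $\eta$, as in Theorem 3.3. In the other cases use $e_k\le1$. □

### 4.2. A worst-case pair

We now obtain the sharp dependence on $k$ and allow the tuning to depend on $X$. Fix an integer $K\ge p$ and a nonsingular $L\in\mathbb C^{p\times p}$ of spectral radius less than $1$.

The function $1/\phi$ maps the exterior of $E$ onto the unit disk. It sends $\infty$ to $0$ and $0$ to a point of modulus $\rho$. Composing with an automorphism of the disk and inverting, we obtain a conformal map $\psi$ from the disk onto the exterior of $E$ with

$$\psi(0)=0,\qquad\psi(\rho)=\infty.$$

By Carathéodory's theorem, $\psi$ extends continuously to the unit circle, which it maps into $E$. The function $\omega(\zeta)=\zeta/\psi(\zeta)$ is analytic in the disk and continuous on its closure. Its only zero is a simple one at $\rho$. Put

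$$\mathcal F_d=\operatorname{span}\{\zeta^a\omega^b:\ 0\le a\le d,\ |b|\le d\}.$$

Then $\zeta,\omega^{\pm1},\psi\in\mathcal F_1$ and $\mathcal F_d\mathcal F_{d'}\subset\mathcal F_{d+d'}$.

We call the $N$th roots of unity *nodes*. We write $\langle\cdot\rangle_N$ for the mean over the nodes and $\langle\cdot\rangle$ for the mean over the unit circle.

LEMMA 4.4. *There is $N\ge3$ such that, for $d\le pK$, $f\in\mathcal F_d$ and $\gamma\in\{2,2/p\}$,*

$$\langle|f|^\gamma\rangle_N\ge\tfrac12\langle|f|^\gamma\rangle\ge\tfrac12\big(\rho^d|f(0)|\big)^\gamma.$$

*Proof.* On the unit sphere of the finite-dimensional space $\mathcal F_{pK}$, the functions $|f|^\gamma$ are equicontinuous on the circle and their means are bounded away from zero. Uniform convergence of Riemann sums gives the first inequality.

For the second, let $b(\zeta)=(\zeta-\rho)/(1-\rho\zeta)$. Then $b^df$ is analytic in the disk, so $|b^df|^\gamma$ is subharmonic. Moreover $|b|=1$ on the circle and $|b(0)|=\rho$. □

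Fix this $N$. Our vectors are functions $f=(f^{(1)},f^{(2)})$ on the nodes, with values in $\mathbb C^p\times\mathbb C^{KN+p}$ and squared norm $\langle\|f(\zeta)\|^2\rangle_N$. We say that a function on the nodes lies in $\mathcal F_d$ if it is the restriction of a member of $\mathcal F_d$.

Define $J$ on first components by

$$Jv=\zeta^{-1}Lv,\qquad J(\zeta^{-1}v)=v\qquad(v\in\mathbb C^p),$$

and as the identity on the other Fourier modes. Set

$$Af=(\zeta Jf^{(1)},\ \zeta f^{(2)}),\qquad Pf=(\omega Jf^{(1)},\ \omega f^{(2)}).\tag{4.3}$$

Then $B$ is multiplication by $\psi$. It is normal with spectrum in $E$, so its numerical range lies in $E$.

The operator $\zeta J$ acts as $L$ on constants and permutes the other Fourier modes. Hence $A$ is the orthogonal direct sum of $L$ and a unitary matrix. We have $V^{(1)}=I$, $V^{(2)}=0$ and $(A,P)\in\mathcal P(E)$.

The tuning may draw on a stored subspace $\mathcal D$ of dimension at most $K$, prepared at any cost before $X$ is known. The values $f^{(2)}(\zeta)$, for $f\in\mathcal D$ and nodes $\zeta$, span at most $KN$ dimensions. So there is $\Omega\in\mathbb C^{(KN+p)\times p}$ with

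$$\Omega^*\Omega=I,\qquad\Omega^*f^{(2)}=0\quad\text{for all }f\in\mathcal D.\tag{4.4}$$

Hiding data in unexplored directions is a standard device in complexity theory; see [9].

LEMMA 4.5. *Let $X\in\mathbb C^{n\times p}$, let $F$ have $r$ columns in $\mathcal W_m(\mathcal X+\mathcal D)$, and let $Y$ have its columns in $\mathcal Y_k(X,F)$. Put $\Delta=X-AY$. There is a $p\times p$ matrix $\Psi$ with entries in $\mathcal F_{k+m}$ and $\Psi(0)=I$ such that, at every node,*

$$\Omega^*\Delta^{(2)}=\Omega^*X^{(2)}\Psi,\qquad\operatorname{rank}\big(\Delta^{(1)}-X^{(1)}\Psi\big)\le r.$$

*Proof.* On second components, $A$ and $P^{\pm1}$ multiply by the scalars $\zeta$ and $\omega^{\pm1}$. By (4.4), the matrix $U=AF$ therefore satisfies $\Omega^*U^{(2)}=\Omega^*X^{(2)}u$, where $u$ is a $p\times r$ matrix with entries in $\zeta\mathcal F_m$.

Put $\Psi=\Pi(\psi)+u\,\Phi(\psi)$. Its entries lie in $\mathcal F_{k+m}$, and $\Psi(0)=I$. At each node, (2.2) becomes

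$$\Delta=X\Psi+(U-Xu)\Phi(\psi).$$

The last term has rank at most $r$, and $\Omega^*$ annihilates its second component. □

For a matrix function $\Psi$ on the nodes, let $\|\Psi\|^2=\max_{\|v\|=1}\langle\|\Psi(\zeta)v\|^2\rangle_N$. This is the spectral norm of the corresponding block vector. The next lemma adapts the determinant argument of matrix prediction theory [7].

LEMMA 4.6. *Let $\Psi$ be $p\times p$ with entries in $\mathcal F_d$, where $d\le K$, and let $\Psi(0)=I$. Suppose that $\operatorname{rank}(\Psi-\Gamma)\le r$ at every node, and that $\|\Psi\|\le x$ and $\|\Gamma\|\le y$ with $x,y>0$. Then*

$$x^{r/p}y^{1-r/p}\ge\rho^d/2.$$

*Proof.* At each node, Weyl's inequality gives $\sigma_{r+j}(\Psi)\le\sigma_j(\Gamma)$. Hence

$$|\det\Psi|\le x^ry^{p-r}\prod_{j\le r}\sigma_j(\Psi/x)\prod_{j\le p-r}\sigma_j(\Gamma/y).$$

Put $w=x^{r/p}y^{1-r/p}$. By the arithmetic-geometric mean inequality,

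$$|\det\Psi(\zeta)|^{2/p}\le\frac{w^2}{p}\left(\frac{\|\Psi(\zeta)\|_F^2}{x^2}+\frac{\|\Gamma(\zeta)\|_F^2}{y^2}\right).$$

The mean of the right-hand side over the nodes is at most $2w^2$. Since $\det\Psi\in\mathcal F_{pd}$ equals $1$ at the origin, Lemma 4.4 shows that the mean of the left-hand side is at least $\rho^{2d}/2$. □

We can now prove the main lower bound.

THEOREM 4.7. *Let $(A,P)$ be the pair (4.3), let $\dim\mathcal D\le K$, and let $0<\eta\le1/2$. There is $X$ with orthonormal columns and $\sin\angle(\mathcal X,\mathcal V)=\eta$ for which the following holds. Let $k\ge1$, $m\ge0$, $k+m\le K$ and $0\le r\le p$. Let $F$ have $r$ columns in $\mathcal W_m(\mathcal X+\mathcal D)$, and let $Y$ have its columns in $\mathcal Y_k(X,F)$. Then*

$$\|X-AY\|\ge\tfrac13\,\eta^{r/p}\rho^{k+m}.\tag{4.5}$$

*If moreover $\mathcal D\subset\mathcal V$ and $r<p$, then*

$$\|X-AY\|\ge\tfrac12\,\rho^{k+m}.\tag{4.6}$$

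*In particular, these bounds apply to $\operatorname{res}_k(\widetilde P,X)$ for every $\widetilde P\in\mathcal T_r$ with $\mathcal C(\widetilde P)\subset\mathcal W_m(\mathcal X+\mathcal D)$.*

*Proof.* Let $c=\sqrt{1-\eta^2}\ge\sqrt3/2$, and take $X^{(1)}=cI$ and $X^{(2)}=\eta\Omega$. In Lemma 4.5 we then have $\|\Psi\|\le\|\Delta\|/\eta$. Lemma 4.6 with $\Gamma=\Delta^{(1)}/c$ gives

$$\|\Delta\|\ge\tfrac12\,\eta^{r/p}c^{1-r/p}\rho^{k+m},$$

which implies (4.5).

Now let $\mathcal D\subset\mathcal V$. We claim that first components of vectors in $\mathcal W_m(\mathcal X+\mathcal D)$ have entries in $\zeta^{-1}\mathcal F_{m+1}$. For $m=0$ they are constant, so this holds. The operators $J^{\pm1}$ alter entries only by combinations of $1$ and $\zeta^{-1}$, which lie in that space. Multiplication by $\zeta$ or $\omega^{\pm1}$ raises $m$ by one. The claim follows by induction.

Thus $U^{(1)}=\zeta JF^{(1)}$ has entries in $\mathcal F_{m+1}$, and

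$$\Delta^{(1)}=c\,\Pi(\psi)+U^{(1)}\Phi(\psi)$$

has entries in $\mathcal F_{k+m}$. Since $r<p$, there is a unit vector $v$ with $\Phi(0)v=0$. The function $v^*\Delta^{(1)}v$ equals $c$ at the origin. Lemma 4.4 gives $\|\Delta\|\ge c\rho^{k+m}/\sqrt2$, which implies (4.6). The last assertion follows from Lemma 2.1. □

Only the range of $\widetilde P^{-1}-P^{-1}$ is restricted here. Its norm and its row space are arbitrary. Since $Y$ is arbitrary in $\mathcal Y_k(X,F)$, the theorem also covers left preconditioning, and augmentation of the search space by the columns of $F$.

Comparing (4.6) with (3.4) shows a threshold for tunings computed from $X$ with bounded $m$. On this pair, rank $p$ gains a full factor of order $\eta$, while rank $p-1$ gains at most a constant factor.

COROLLARY 4.8. *For $0\le r\le p$, $k>p-r$ and $0<\eta\le1/2$,*

$$\tfrac13\,\eta^{r/p}\rho^k\le\sup_{(A,P)\in\mathcal P(E)}e_k(r,\eta)\le C\,\eta^{r/p}\rho^k.$$

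*For $0<\delta\le1$, the least $k\ge1$ for which this supremum is at most $\delta\eta$ is given by (1.3). Both $C$ and the bound on the $O(1)$ term depend only on $E$ and $p$.*

*Proof.* The upper bound is Theorem 3.3. For the lower bound take $K=\max(k,p)$ and, given $\widetilde P$, apply (4.5) with $\mathcal D=\mathcal C(\widetilde P)$ and $m=0$. This argument is valid for all $k\ge1$. Taking logarithms gives (1.3). □

## 5. An example: the cost of a whole run

So far the unfavourable $X$ has been chosen for a single solve. In this section only $X_0$ is chosen, and all later right-hand sides are produced by Algorithm 1.

Fix $0\le r\le p$, $m\ge0$ and $\rho,\theta\in(0,1)$. Put $a=\log\theta/\log\rho$ and $t_0=\frac12\sqrt{1-\theta}$. For a large integer $T$, take the pair (4.3) with

$$E=\{z:|z-1|\le\rho\},\qquad L=\theta I,\qquad K=T^3.$$

Here $\psi(\zeta)=(1-\rho^2)\zeta/(\zeta-\rho)$, the matrix $A$ is normal, and $\|I-AP^{-1}\|=\rho$. The constants below do not depend on $T$.

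THEOREM 5.1. *Run $T$ steps of Algorithm 1 on this pair with $\delta=T^{-3}$ and $\tan\angle(\mathcal X_0,\mathcal V)=t_0$. For large $T$, each $\|R_i\|$ lies between positive constant multiples of $\theta^i$, and the following hold.*

1) *There are $\widetilde P_0,\dots,\widetilde P_{T-1}\in\mathcal T_r$, independent of $X_0$, for which*
$$\sum_{i<T}k_i\le\tfrac12(1-r/p)\,aT^2+O(T\log T).$$

2) *For every $\mathcal D$ of dimension at most $T^3$ there is such an $X_0$ for which every run with $\widetilde P_i\in\mathcal T_r$ and $\mathcal C(\widetilde P_i)\subset\mathcal W_m(\mathcal X_i+\mathcal D)$ has*
$$\sum_{i<T}k_i\ge\tfrac12(1-r/p)\,aT^2-O(T).$$

Part 2 covers every sequence of tunings chosen independently of $X_0$: let $\mathcal D$ be the sum of their correction spaces.

*Proof.* Normalize the iterates and the inner residuals by

$$\widehat X_i=X_i(V^*X_i)^{-1}=V+S_i,\qquad\Delta_i=(X_i-AY_i)(V^*X_i)^{-1}.$$

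Then $V^*S_i=0$ and $t_i=\|S_i\|=\tan\angle(\mathcal X_i,\mathcal V)$. Let $s_i$ be the corresponding sine.

The matrix $A$ equals $\theta I$ on $\mathcal V$ and is unitary on $\mathcal V^\perp$. So $\|R_i\|\le\|(A-\theta I)X_i\|\le2s_i$, and hence $\|\Delta_i\|\le2\delta t_i$. Applying $A^{-1}$ to $\widehat X_i-\Delta_i$ and normalizing gives

$$S_{i+1}=\theta A^{-1}\big(S_i-(I-VV^*)\Delta_i\big)(I-V^*\Delta_i)^{-1}.\tag{5.1}$$

As long as $t_i\le1$, it follows that

$$\frac{1-2\delta}{1+2\delta}\le\frac{t_{i+1}}{\theta t_i}\le\frac{1+2\delta}{1-2\delta}.$$

For large $T$ and $i\le T$, we conclude that $t_i\le t_0$ and $\frac12t_0\theta^i\le t_i\le2t_0\theta^i\le\theta^i$. Also $\|L_i\|\le\theta+s_i^2$. Projecting $R_i$ onto $\mathcal V^\perp$ therefore gives $\|R_i\|\ge(1-\theta-t_0^2)s_i$. This proves the assertion on $\|R_i\|$.

1) Apply Theorem 3.3 with $\eta=\theta^i$. Since $\tau_i\ge cT^{-3}\theta^i$, we obtain $k_i\le(1-r/p)ai+O(\log T)$. Now sum over $i$.

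2) Take $S_0^{(1)}=0$ and $S_0^{(2)}=t_0\Omega$. If $k_i+m>K$ for some $i$, the total already exceeds the claimed bound. Otherwise Lemma 4.5, applied to $\widehat X_i$, gives matrices $\Psi_i$ with entries in $\mathcal F_{k_i+m}\subset\mathcal F_K$.

We first show that

$$\max_{|\zeta|=1}|f(\zeta)|^2\le CK\langle|f|^2\rangle_N\qquad(f\in\mathcal F_K).\tag{5.2}$$

Here $\omega$ is a multiple of $\zeta-\rho$. So on the circle, $f$ has the same modulus as some $q/(1-\rho\zeta)^K$ with $\deg q\le3K$. With $b$ as in Lemma 4.4, the space of these functions has the orthonormal basis

$$\frac{\sqrt{1-\rho^2}}{1-\rho\zeta}\,b^j\quad(0\le j<K),\qquad b^K\zeta^j\quad(0\le j\le2K).$$

This basis is uniformly bounded on the circle. The Cauchy–Schwarz inequality and Lemma 4.4 give (5.2).

Next we show that the hidden part of the error persists. Let $H_i=\Omega^*S_i^{(2)}$, and let $h_i$ be the minimum of $\sigma_{\min}(H_i(\zeta))$ over the nodes. Thus $h_0=t_0$. By Lemma 4.5, $\Omega^*\Delta_i^{(2)}=H_i\Psi_i$, and so (5.1) gives

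$$H_{i+1}=\theta\zeta^{-1}H_i(I-\Psi_i)(I-V^*\Delta_i)^{-1}.$$

Suppose that $h_i\ge\frac12t_0\theta^i$. Then $\|\Psi_i\|\le2\delta t_i/h_i\le8\delta$. By (5.2), $\|\Psi_i(\zeta)\|\le CT^{-3/2}$ at every node. Consequently

$$h_{i+1}\ge\theta h_i\,\frac{1-CT^{-3/2}}{1+2\delta}.$$

For large $T$, the $T$th power of this fraction exceeds $1/2$. By induction the supposition, and with it both bounds on $\Psi_i$, holds for all $i<T$.

Finally put $\Gamma_i=\Delta_i^{(1)}-S_i^{(1)}\Psi_i$. Since $\widehat X_i^{(1)}=I+S_i^{(1)}$, Lemma 4.5 gives $\operatorname{rank}(\Gamma_i-\Psi_i)\le r$ at every node. For large $T$ we have $\|\Psi_i\|\le1$ and

$$\|\Gamma_i\|\le2\delta t_i+C\sqrt p\,T^{-3/2}t_i\le\theta^i.$$

Lemma 4.6 yields $\theta^{i(1-r/p)}\ge\frac12\rho^{k_i+m}$. Thus $k_i\ge(1-r/p)ai-O(1)$, and summing completes the proof. □

In this example, reaching an eigenvalue residual of order $\epsilon=\theta^T$ costs of order $\log^2(1/\epsilon)$ inner iterations for the best tunings of each rank $r<p$ covered by part 2. The leading constant is $1-r/p$ times the untuned one. At rank $p$ the cost is $O(\log(1/\epsilon)\log\log(1/\epsilon))$.

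The choice $\delta=T^{-3}$ keeps the accumulated inner errors from erasing the hidden component. We have not proved Theorem 5.1 with $\delta$ fixed as $T\to\infty$. The results of Sections 3 and 4, including (1.3), do not need $\delta$ to be small.

## REFERENCES

[1] B. BECKERMANN, *Image numérique, GMRES et polynômes de Faber*, C. R. Math. Acad. Sci. Paris, 340 (2005), pp. 855–860.

[2] L. BERGAMASCHI, *A survey of low-rank updates of preconditioners for sequences of symmetric linear systems*, Algorithms, 13 (2020), article 100.

[3] D. BINI, G. LOTTI AND F. ROMANI, *Approximate solutions for the bilinear form computational problem*, SIAM J. Comput., 9 (1980), pp. 692–697.

[4] M.A. FREITAG, P. KÜRSCHNER AND J. PESTANA, *GMRES convergence bounds for eigenvalue problems*, Comput. Methods Appl. Math., 18 (2018), pp. 203–222.

[5] M.A. FREITAG AND A. SPENCE, *A tuned preconditioner for inexact inverse iteration applied to Hermitian eigenvalue problems*, IMA J. Numer. Anal., 28 (2008), pp. 522–551.

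[6] G.H. GOLUB AND Q. YE, *Inexact inverse iteration for generalized eigenvalue problems*, BIT, 40 (2000), pp. 671–684.

[7] H. HELSON AND D. LOWDENSLAGER, *Prediction theory and Fourier series in several variables*, Acta Math., 99 (1958), pp. 165–202.

[8] M. KUBÍNOVÁ AND K.M. SOODHALTER, *Admissible and attainable convergence behavior of block Arnoldi and GMRES*, SIAM J. Matrix Anal. Appl., 41 (2020), pp. 464–486.

[9] A.S. NEMIROVSKY, *Information-based complexity of linear operator equations*, J. Complexity, 8 (1992), pp. 153–175.

[10] M. ROBBÉ, M. SADKANE AND A. SPENCE, *Inexact inverse subspace iteration with preconditioning applied to non-Hermitian eigenvalue problems*, SIAM J. Matrix Anal. Appl., 31 (2009), pp. 92–113.

[11] V. SIMONCINI AND L. ELDÉN, *Inexact Rayleigh quotient-type methods for eigenvalue computations*, BIT, 42 (2002), pp. 159–182.

[12] V. SIMONCINI AND E. GALLOPOULOS, *Convergence properties of block GMRES and matrix polynomials*, Linear Algebra Appl., 247 (1996), pp. 97–119.

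[13] F. XUE AND H.C. ELMAN, *Fast inexact subspace iteration for generalized eigenvalue problems with spectral transformation*, Linear Algebra Appl., 435 (2011), pp. 601–622.
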